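\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A simpler proof for optimal functional sampling]
{Hit or miss: a simpler proof for optimal functional sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hallak and Mannor proved that when $N$ normal variables can be observed only
through sums of $K$ of them, choosing the sums uniformly minimizes the error
in estimating their means, and they found the minimal error. We prove this
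theorem from a single inequality, the nonnegativity of a variance. The proof
uses no eigenvalues and no matrix inequalities, and never computes an entry of
the information matrix. We also give short proofs of their extension to sums
of at least $K$ variables, and of their polynomial-time result for paths in an
acyclic graph.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that we want the mean delay of each link in a network, and that a
probe reports only the total delay of its route. The estimate for a link is
then a weighted sum of the reports. Some probes hit the link, and the others
miss it and serve to cancel the delays of the remaining links. This division
turns out to be enough to solve the basic case of the following problem of
Hallak and Mannor \cite{HM}.

\begin{problem}\label{p:model}
At each time $t$ we select $x_t$ from a finite set $X\subseteq\mathbb{R}^N$
and observe $y_t=w_t^\top x_t$, where the $w_t$ are independent normal vectors
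with unknown mean $\mu$ and identity covariance. In what proportions should
the elements of $X$ be selected, so that the best unbiased estimator of $\mu$
has the least mean squared error?
\end{problem}

The whole argument can be seen in a small network:

\begin{example}\label{e:star}
Four computers are linked to a hub, and each probe crosses two of the four
links. Let $\sum_t c_ty_t$ be an unbiased estimator of $\mu_1$. Taking
$\mu=(1,0,0,0)$ shows that the weights of the probes that hit the first link
add up to $1$. Taking $\mu=(1,1,1,1)$ shows that all the weights add up to
$\frac12$, so those of the probes that miss it add up to $-\frac12$. The
variance is $2\sum_t c_t^2$, so nothing can be better than equal weights
within each of the two groups. If each of the six routes is probed once, the
equal weights $\frac13$ and $-\frac16$ do give an unbiased estimator.
\end{example}

Section 2 reviews the known proofs and compares them with ours. Section 3
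states the optimization problem and the three identities that we need.
Section 4 proves the main optimality theorem \cite[Theorem 10]{HM}, followed
by its extensions \cite[Corollary 12 and Theorem 13]{HM}. Section 5, which is
independent of Section 4, proves the main algorithmic theorem
\cite[Theorem 18]{HM}. Section 6 concludes. None of the proofs relies on a
result of the cited papers.

\section{Previous work}

Problem \ref{p:model} asks for an A-optimal design, one that minimizes the
trace of the inverse of the information matrix $M$ (see Pukelsheim \cite{P}
for the general theory). The proof in \cite{HM} uses the symmetrization method
of that field. It finds the entries of $M$ for the uniform distribution and
evaluates $\tr(M^{-1})$. It then averages a competing matrix over all $N!$
permutations, applies the convexity of $M\mapsto\tr(M^{-1})$, and identifies
the average.

Binary functionals are also studied as spring balance weighing designs, for
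instance by Jacroux and Notz \cite{JN}, and as multiplexing codes in optics.
The closest result there is that of Ratner, Schechner and Goldberg \cite{RSG}
on square codes with constant row sums, whose lower bound agrees with that of
\cite{HM} after rescaling. This route is spectral. In its shortest form one
diagonalizes $M$, bounds the largest eigenvalue by a Rayleigh quotient,
applies the harmonic mean inequality to the other eigenvalues, and checks that
the result is monotone in the largest one. Sharpness comes from the spectrum
of the candidate.

A third route appears in work on the S-matrix conjecture, where the noise does
not depend on the functional. Cheng \cite{C} used the Kiefer--Wolfowitz
equivalence theorem. Drnov\v{s}ek \cite{D} replaced it by the Cauchy--Schwarz
inequality for matrices, and Zhang \cite[Section 2]{Z} by the inequality
$\tr(M^{-1})\ge2\tr Y-\tr(YMY)$ for symmetric $Y$. These arguments adapt to
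our setting. They require one to supply a test matrix, essentially the inverse
of the optimal $M$, and to evaluate it against the functionals.

Our proof of the main theorem needs no matrix convexity, no diagonalization
and no test matrix. It concerns one real random variable, the optimal value
comes out of the lower bound, and equality needs no calculation. Working with
the weights of an unbiased estimator is a classical idea, found in the
Gauss--Markov theorem and in Elfving's work on design \cite{E}. What we add is
the observation that only two sums of weights matter, over the hits and over
the misses. For sums of varying length we also use the familiar splitting of a
vector into its mean and its deviations from the mean.

For graph paths, \cite{HM} convolves a table of path prefixes with a table of
path suffixes to obtain the diagonal of $M$, and indicates that the other
entries are similar. Related recursions compute co-occurrence probabilities in
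combinatorial bandits \cite{SIM,VLS}. We use instead a folklore property of
topological orders, which gives every entry by one recursion.

\section{The problem in terms of weights}

Let $N\ge2$ and $X\subseteq\{0,1\}^N\setminus\{0\}$. Write $|x|$ for the
number of ones in $x$, which is also the variance of the corresponding
observation. As in \cite[Problem 5]{HM}, the precise form of Problem
\ref{p:model} is the following.

\begin{problem}\label{p:main}
Find a distribution $p$ on $X$ that minimizes $\tr(M^{-1})$, where
\[
M=\sum_{x\in X}\frac{p(x)}{|x|}\,xx^\top .
\]
\end{problem}

The matrix $M$ is invertible exactly when the support of $p$ spans
$\mathbb{R}^N$. Otherwise the error is taken to be infinite, so in proving
lower bounds we may assume that $M$ is invertible.

Put $g(x)=M^{-1}x/|x|$. Up to normalization, $g_i(x)$ is the weight that the
least squares estimator of $\mu_i$ gives to an observation of $x$.

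\begin{prop}\label{p:id}
Draw $x$ from $p$, independently draw $i$ uniformly from $\{1,\dots,N\}$, and
let $Z=g_i(x)$. Then
\begin{equation}\label{eq:id}
\E[Zx_i]=1,\qquad \E\bigl[Z|x|\bigr]=1,\qquad
\tr(M^{-1})=N\,\E\bigl[Z^2|x|\bigr].
\end{equation}
\end{prop}

\begin{proof}
By the definition of $M$, we have $\E[gx^\top]=I$ and
$\E[|x|\,gg^\top]=M^{-1}$. Take the average diagonal entry and the average row
sum in the first equation, and the trace in the second.
\end{proof}

\section{Binary functionals}

\subsection{Exactly $K$ ones}

\begin{defn}
Let $B_K=\{x\in\{0,1\}^N:|x|=K\}$, and for real $1\le k<N$ let
\begin{equation}\label{eq:f}
f(k)=\frac Nk+\frac{N(N-1)^2}{N-k}=N^2+\frac{N^2(k-1)^2}{k(N-k)} .
\end{equation}
\end{defn}

The two expressions agree, as both have numerator $N^2(kN-2k+1)$ over the
denominator $k(N-k)$. We leave out $K=N$, where there is only one functional
and the error is infinite. The main theorem is proved in the same way as
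Example \ref{e:star}:

\begin{thm}[{\cite[Theorem 10]{HM}}]\label{t:main}
For $X=B_K$ with $1\le K<N$, the minimum in Problem \ref{p:main} is $f(K)$,
and the uniform distribution attains it.
\end{thm}

\begin{proof}
Call the event $x_i=1$ a \emph{hit} and the event $x_i=0$ a \emph{miss}.
Whatever $p$ is, a hit has probability $K/N$, and \eqref{eq:id} gives
$\E[Zx_i]=1$ and $\E[Z(1-x_i)]=\frac1K-1$. For an event $A$ of positive
probability we have $\E[Z^21_A]\ge\E[Z1_A]^2/\Pr(A)$, because the variance of
$Z$ given $A$ is nonnegative. Adding this over the two events,
\[
\tr(M^{-1})=NK\,\E[Z^2]
\ge NK\left(\frac{1}{K/N}+\frac{(1-1/K)^2}{1-K/N}\right)=f(K),
\]
with equality exactly when $Z$ is constant on hits and constant on misses.

Now let $p$ be uniform. The span of $B_K$ contains all differences of standard
basis vectors and a vector with nonzero sum, so $M$ is invertible. Permuting
the coordinates preserves $M$, and so preserves the value of $Z$ when applied
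to $x$ and $i$ together. It can take any hit $(x,i)$ to any other hit, and any
miss to any other miss. Hence equality holds.
\end{proof}

\begin{rem}
The proof also gives the optimal estimator of $\mu_i$. It is the average of
the observations that contain variable $i$, minus $1-\frac1K$ times the
average of those that do not. The optimal distribution need not be unique: for
$N=7$ and $K=3$, equal probabilities on the lines of the Fano plane give the
same $M$ as the uniform distribution.
\end{rem}

\begin{cor}[{\cite[Corollary 12]{HM}}]\label{c:mono}
The function $f$ is strictly increasing on $[1,N)$. In particular, the minimal
error for $B_K$ strictly increases with $K$.
\end{cor}

\begin{proof}
By \eqref{eq:f}, $f(k)/N^2-1$ is the product of the nonnegative, strictly
increasing functions $1-\frac1k$ and $\frac{k-1}{N-k}$.
\end{proof}

\subsection{At least $K$ ones}

The identities \eqref{eq:id} also suffice when the number of ones varies. They
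give \cite[Theorem 13]{HM} together with a bound that depends only on the
average number of ones:

\begin{thm}\label{t:union}
Every distribution on nonzero binary vectors with $M$ invertible satisfies
$\tr(M^{-1})\ge f(k)$, where $k=\E|x|$. Consequently, for
$X=B_K\cup\dots\cup B_N$ with $1\le K<N$, the uniform distribution on $B_K$ is
optimal, and every optimal distribution is supported on $B_K$.
\end{thm}

\begin{proof}
We have $k<N$, since otherwise $x$ is always the all-ones vector and $M$ is
singular. For random variables depending on $(x,i)$, put
$\langle U,V\rangle=\E[UV|x|]$. The variable $D=x_i/|x|-1/N$ averages to zero
over $i$ for each $x$, so it is orthogonal to the constant $1$. Using
$x_i^2=x_i$ and \eqref{eq:id},
\[
\langle1,1\rangle=k,\qquad \langle D,D\rangle=\frac{N-k}{N^2},\qquad
\langle Z,1\rangle=1,\qquad \langle Z,D\rangle=\frac{N-1}{N}.
\]
Since $Z$ is at least as long as its projection on the span of $1$ and $D$,
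\[
\tr(M^{-1})=N\langle Z,Z\rangle
\ge N\left(\frac1k+\frac{(N-1)^2}{N-k}\right)=f(k).
\]
On $B_K\cup\dots\cup B_N$ we have $k\ge K$, with equality only for
distributions supported on $B_K$. The remaining claims follow from Corollary
\ref{c:mono} and Theorem \ref{t:main}.
\end{proof}

In particular, $\tr(M^{-1})\ge f(K)$ for every set $X$ of binary functionals
with at least $K$ ones each, which is the general lower bound of \cite{HM}.

\section{Graph paths and product distributions}

Take a directed acyclic graph with $m$ edges, whose nodes are numbered
$0,1,\dots,N+1$ in topological order. Node $0$ is the source and node $N+1$ is
the drain. Let $X$ consist of the indicator vectors of the inner nodes of the
paths from source to drain. As $0\notin X$, no edge joins the source directly
to the drain.

Each node $u\le N$ has a probability distribution $(\alpha_{u,v})_v$ on its
outgoing edges, with $\alpha_{u,v}=0$ for non-edges. In the \emph{product
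distribution} of \cite{HM}, the probability of a path is the product of
$\alpha$ over its edges. There may be exponentially many paths, and the task
is to find $M$ without listing them.

\begin{thm}[{\cite[Theorem 18]{HM}}]\label{t:dp}
Given $\alpha$, dynamic programming finds $M$ in polynomial time. Explicitly,
for $1\le i,j\le N$, let $A$ be the matrix $(\alpha_{u,v})$ with every entry
for which $u<i<v$ or $u<j<v$ replaced by zero. Then
\begin{equation}\label{eq:dp}
M_{i,j}=\sum_{l=1}^{N}\frac1l\,\bigl(A^{l+1}\bigr)_{0,N+1}.
\end{equation}
\end{thm}

\begin{proof}
A path is an increasing sequence from $0$ to $N+1$, so it visits a node
exactly when none of its edges jumps over that node. Hence
$(A^{l+1})_{0,N+1}$ is the total probability of the paths that have $l$ inner
nodes and visit both $i$ and $j$. This proves \eqref{eq:dp}. Row $0$ of $A^t$
is given by the recursion $r_0=(1,0,\dots,0)$, $r_{t+1}=r_tA$, and we need
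$N+1$ steps of $O(m)$ arithmetic operations for each entry of $M$. If the
$\alpha_{u,v}$ are rational with common denominator $q$, the entries of $r_t$
are multiples of $q^{-t}$ in $[0,1]$, so the bit complexity is polynomial too.
\end{proof}

The total is $O(N^3m)$ operations. Sharing tables between entries can lower
this count, at the price of a longer argument.

\begin{example}
The graph of \cite[Examples 14 and 17]{HM} has $N=3$ and
\[
\alpha_{0,1}=0.7,\quad\alpha_{0,2}=0.3,\quad\alpha_{1,2}=0.2,\quad
\alpha_{1,3}=0.8,\quad\alpha_{2,3}=\alpha_{2,4}=0.5,\quad\alpha_{3,4}=1 .
\]
For the entry $M_{1,3}$ we delete the edges $0\to2$ and $2\to4$. The paths
$(0,1,3,4)$ and $(0,1,2,3,4)$ remain, and $M_{1,3}=0.56/2+0.07/3$.
\end{example}

\begin{rem}
Omitting the factor $1/l$ in \eqref{eq:dp} gives the matrix
$F=\sum_xp(x)xx^\top$ of the bandit setting, which proves
\cite[Theorem 21]{HM}. We do not treat the variant with randomness on the
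edges of a general graph \cite[Theorem 20]{HM}.
\end{rem}

\section{Conclusions}

For sums of $K$ variables, unbiasedness fixes the total weight of the
observations that hit a variable and of those that miss it. Uniform sampling
is optimal because it spreads both totals evenly. The same two constraints
settle the case of at least $K$ variables, and for paths in an acyclic graph
each entry of the information matrix is a single weighted path count.

Theorem \ref{t:union} bounds the error of any distribution on paths by a
function of its mean path length. It ignores all other features of the graph,
and it would be interesting to know which further constraints on the weights
give sharp bounds for particular networks.

\begin{thebibliography}{99}

\bibitem{HM}
A.~Hallak and S.~Mannor, ``How to sample if you must: on optimal functional
sampling,'' arXiv:1208.2417, 2012.

\bibitem{P}
F.~Pukelsheim, \emph{Optimal Design of Experiments}. SIAM, 2006.

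\bibitem{JN}
M.~Jacroux and W.~Notz, ``On the optimality of spring balance weighing
designs,'' \emph{Ann. Statist.}, vol.~11, pp.~970--978, 1983.

\bibitem{RSG}
N.~Ratner, Y.~Y.~Schechner and F.~Goldberg, ``Optimal multiplexed sensing:
bounds, conditions and a graph theory link,'' \emph{Optics Express}, vol.~15,
pp.~17072--17092, 2007.

\bibitem{C}
C.-S.~Cheng, ``An application of the Kiefer--Wolfowitz equivalence theorem to
a problem in Hadamard transform optics,'' \emph{Ann. Statist.}, vol.~15,
pp.~1593--1603, 1987.

\bibitem{D}
R.~Drnov\v{s}ek, ``On the S-matrix conjecture,'' \emph{Linear Algebra Appl.},
vol.~439, pp.~3555--3560, 2013.

\bibitem{Z}
T.~Zhang, ``The $A$-optimal design problem and the $S$-matrix conjecture,''
arXiv:2609.20306, 2026.

\bibitem{E}
G.~Elfving, ``Optimum allocation in linear regression theory,'' \emph{Ann.
Math. Statist.}, vol.~23, pp.~255--262, 1952.

\bibitem{SIM}
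S.~Sakaue, M.~Ishihata and S.~Minato, ``Practical adversarial combinatorial
bandit algorithm via compression of decision sets,'' arXiv:1707.08300, 2017.

\bibitem{VLS}
D.~Q.~Vu, P.~Loiseau and A.~Silva, ``Combinatorial bandits for sequential
learning in Colonel Blotto games,'' arXiv:1909.04912, 2019.

\end{thebibliography}

\end{document}
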